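# Shannon Capacity and the Simulation Cost of Robust Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponential rate at which the simulation cost of optimal stopping under ambiguity grows with the horizon. Fix Brownian and Poisson drivers, the spacing of the exercise dates, and a time-consistent convex risk measure whose penalty is time-homogeneous and confines drift and jump intensity to a compact set. Consider all problems with $L$ periods, measurable rewards in $[0,1]$, and a state of arbitrary dimension driven by the increments over the periods. We prove that the worst-case number of simulator calls needed to compute the robust value to a fixed accuracy $\varepsilon<1/2$ is $\exp((\mathrm{Cap}+o(1))L)$. Here $\mathrm{Cap}$ is the Shannon capacity of the family of one-period laws that carry no penalty. The same rate governs $\varepsilon$-optimal exercise rules for $\varepsilon<1/4$. As the spacing shrinks, the rate per unit of time tends to the capacity of a Gaussian–Poisson channel, which is explicit in standard examples. Only simulator calls are counted.

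**Keywords:** Optimal stopping; Model uncertainty; Convex risk measures; Monte Carlo simulation; Query complexity; Channel capacity; Relative entropy.

## 1 Introduction

A decision-maker who must choose when to exercise an option or enter a market rarely knows the drift and the jump intensity of the relevant risk factors. Robust optimal stopping evaluates each stopping rule under the least favorable model, after adding a penalty for implausibility. Its theory is well developed; see Föllmer and Schied [15] for the preferences and Riedel [24] for the stopping problem.

Krätschmer, Ladkau, Laeven, Schoenmakers and Stadje [21] gave a Monte Carlo method for this problem in a general jump-diffusion setting. They proved convergence as three discretization parameters tend to their limits one after another, and left the required effort open (their Remark 17). This raises a question about the problem itself: *how many simulations does ambiguity cost, and which feature of the preferences determines that number?*

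In this paper, we answer the question on the exponential scale. We fix the drivers, the time $\delta$ between exercise dates, and a time-homogeneous penalty that confines drift and intensity to a compact set. The rewards lie in $[0,1]$ and may depend measurably on the whole history of the increments over the periods. If $\mathrm{Comp}(L,\varepsilon)$ is the worst-case number of simulator calls that the best algorithm needs for $L$ periods, then

$$\lim_{L\to\infty}\frac1L\log \mathrm{Comp}(L,\varepsilon)=\mathrm{Cap},\qquad 0<\varepsilon<\tfrac12. \tag{1.1}$$

The number $\mathrm{Cap}$ is the capacity of the channel whose input is a penalty-free model for one period and whose output is the increment of the drivers.

For instance, if the drift ranges over a ball of radius $\kappa$, the exponent over the horizon $T=L\delta$ is $(\kappa^2/2+O(\delta))T$. An interval of jump intensities adds the capacity of the Poisson channel found by Kabanov [18] and Davis [13]. Three consequences deserve mention:

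- Models with a positive penalty do not affect the rate.
- The relevant quantity is the radius of the penalty-free set about its own best center, and not its distance from the reference model.
- The rate is already forced by a terminal reward and a non-adaptive adversary. Feedback and early exercise add nothing to it.

The lower bound in (1.1) is a short random coding argument, using the threshold test of Shannon [26]. The upper bound is the substantial part. Nature chooses from an infinite-dimensional set in every period, and nested estimation of conditional expectations normally loses a constant factor per period, which would change the rate. We construct a sequence of $O(L/\log L)$ random approximations. The newest one is sampled on a tree that branches at about the capacity rate, and the overhead of all older ones is $e^{o(L)}$.

Duality methods for stopping go back to Rogers [25] and Haugh and Kogan [16]. Laeven, Schoenmakers, Schweizer and Stadje [22] give convergent upper and lower bounds for subadditive evaluations, without a cost bound in terms of the accuracy. Without ambiguity, Chen and Goldberg [12] obtain a cost that is polynomial in $L$ at fixed accuracy. For finitely many actions, Kearns, Mansour and Ng [19] give an exponential lower bound and an upper bound of the form $e^{O(L\log L)}$. Building on Beck, Jentzen, Kleinberg and Kruse [3], Belomestny [4] obtains $e^{O(L)}$ for two actions, with bounds that match up to constants in the exponent. For equations with gradient nonlinearities, which arise from drift ambiguity, Hutzenthaler, Jentzen and Kruse [17] and Beretti et al. [6] prove polynomial cost in dimension and accuracy at a fixed horizon, under regularity assumptions. None of these results identifies a growth rate under ambiguity. The closest in spirit is the theorem of Chatterjee and Diaconis [9] that importance sampling for one *given* law needs about $\exp(\text{relative entropy})$ samples. Here the law is unknown and is chosen dynamically against a stopper.

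Several of our tools have earlier sources. Iterative improvement of dual bounds appears in [5, 10, 11], exponential reweighting iterations in [2, 7], and entropic smoothing for simulation-based planning in [8]. The unbiased ratio estimator in Step (3.) is the device of Lahiri [23], also used in [1].

The result is asymptotic and worst-case. The $o(1)$ term decays slowly, and we do not propose the algorithm as a practical competitor to regression.

Section 2 describes the problem. Section 3 introduces the capacity and states the lower bound. Sections 4 and 5 present the algorithm and the first main result. Section 6 treats exercise rules, and Section 7 concludes. All proofs are in the Appendix.

## 2 Problem Description

### 2.1 Setting, Rewards and Preferences

Under the reference model, $W$ is a standard $d$-dimensional Brownian motion and $N$ is an independent vector of $k$ independent Poisson processes with intensities $\lambda_P\in(0,\infty)^k$. An alternative model gives $W$ a predictable drift $q$ and $N$ a predictable intensity $\lambda$. It is penalized at the rate $r(q,\lambda)$. We assume:

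**(G1)** The function $r:\mathbb R^d\times(0,\infty)^k\to[0,\infty]$ is convex and lower semi-continuous, $r(0,\lambda_P)=0$, and $\{r<\infty\}$ lies in a compact subset of $\mathbb R^d\times(0,\infty)^k$.

**(G2)** Exercise is possible at the times $t\delta$, $t=0,\dots,L$. Let $\xi_t$ be the increment of $(W,N)$ over the $t$-th period. The state $X_t$ takes values in a Borel space and starts at $x_0$, and $X_{t+1}$ is drawn from a kernel $K_t(X_t,\xi_{t+1},\cdot)$. Stopping at date $t$ yields $H_t(X_t)$, where $H_t$ is measurable with values in $[0,1]$.

The kernel may be deterministic, and the state may record the whole history. Thus (G2) includes geometric Brownian motion with jumps and Euler schemes on the exercise grid. The robust value is

$$V_0=\sup_\tau\inf_{(q,\lambda)}\mathbb E^{q,\lambda}\Big[H_\tau(X_\tau)+\int_0^{\tau\delta}r(q_s,\lambda_s)\,ds\Big].$$

Put $u(F)=\inf_{(q,\lambda)}\mathbb E^{q,\lambda}[F(\xi_1)+\int_0^\delta r(q_s,\lambda_s)\,ds]$. By Bellman's principle (see [21, (3.2)]), $V_0=V_0(x_0)$, where $V_L=H_L$ and

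$$V_t(x)=\max\Big\{H_t(x),\ u\Big(\xi\mapsto\int V_{t+1}\,dK_t(x,\xi,\cdot)\Big)\Big\}. \tag{2.1}$$

We work with (2.1) throughout.

### 2.2 One-Period Models

Let $P$ be the reference law of $\xi_1$. We write $Q[F]$ for an expectation and $\mathrm{KL}$ for relative entropy. For a finite partition $\mathcal P$, set

$$\mathrm{KL}_{\mathcal P}(Q|Q')=\sum_{A\in\mathcal P}Q(A)\,\mathrm{KL}\big(Q(\cdot|A)\,\big|\,Q'(\cdot|A)\big).$$

Laws are identified with their densities in $L^2(P)$, and $P$-null cells are discarded.

**Lemma 1** *Under (G1), $u(F)=\min_{Q\in\mathcal Q}\{Q[F]+\gamma(Q)\}$ for bounded $F$. Here $\mathcal Q\ni P$ is a closed convex set of laws, and $\gamma:\mathcal Q\to[0,\infty]$ is convex and lower semi-continuous with $\gamma(P)=0$. Moreover:*

*(a) There is $\Phi\in L^2(P)$ with $dQ/dP\le\Phi$ for all $Q\in\mathcal Q$.*

*(b) There is $\alpha<\infty$ such that, for every $M\ge2$, some partition $\mathcal P_M$ with at most $M^\alpha$ cells satisfies $\mathrm{KL}_{\mathcal P_M}(Q|P)\le1/M$ for all $Q\in\mathcal Q$.*

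The proof of (1.1) uses only these properties.

### 2.3 Simulation Cost

An algorithm knows $d,k,\delta,\lambda_P,r$, as well as $L$, $x_0$ and $H_0(x_0)$. In one *simulator call* it chooses $(t,x,\xi)$ and receives an independent draw $y$ from $K_t(x,\xi,\cdot)$, together with $H_{t+1}(y)$. It may therefore restart anywhere and use any importance sampling. Other operations, including optimization over $\mathcal Q$ and sampling of increments, are not counted.

We let $\mathrm{Comp}(L,\varepsilon)$ be the least number of calls with which a randomized adaptive algorithm estimates $V_0$ within $\varepsilon$, with probability at least $2/3$, for every problem satisfying (G2).

## 3 Capacity Theory

### 3.1 Capacity and Its Dual Form

Let $\mathcal Q_0=\{\gamma=0\}$. Its Shannon capacity is

$$\mathrm{Cap}=\sup\sum_a\pi_a\,\mathrm{KL}\Big(Q_a\,\Big|\,\sum_{a'}\pi_{a'}Q_{a'}\Big),$$

where the supremum runs over finitely many $Q_a\in\mathcal Q_0$ and probability vectors $\pi$. It is finite by Lemma 1(a). We use Kemperman's theorem [20] that the capacity of any family of laws equals its information radius:

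$$\mathrm{Cap}=\inf_{P'}\sup_{Q\in\mathcal Q_0}\mathrm{KL}(Q|P'). \tag{3.1}$$

For $\vartheta=(q,\lambda)$ and $\vartheta_0=(q_0,\lambda_0)$, put

$$\mathfrak d(\vartheta|\vartheta_0)=\tfrac12|q-q_0|^2+\sum_{l=1}^k\Big(\lambda^l\log\frac{\lambda^l}{\lambda_0^l}-\lambda^l+\lambda_0^l\Big),\qquad c^*=\min_{r(\vartheta_0)=0}\ \max_{r(\vartheta)=0}\mathfrak d(\vartheta|\vartheta_0).$$

**Proposition 2** *Under (G1), $\mathrm{Cap}\le c^*\delta$ for every $\delta$, and $\mathrm{Cap}=c^*\delta+O(\delta^2)$ as $\delta\to0$.*

**Examples 3** (1) *A ball of drifts and intervals of intensities.* Suppose that $r$ vanishes exactly when $|q|\le\kappa$ and $\lambda^l\in[\lambda_-^l,\lambda_+^l]$ for all $l$. Then $c^*=\kappa^2/2+\sum_lc(\lambda_-^l,\lambda_+^l)$, where

$$c(\lambda_-,\lambda_+)=\lambda_-\log\frac{\lambda_-}{\lambda_0}-\lambda_-+\lambda_0,\qquad \log\lambda_0=\frac{\lambda_+\log\lambda_+-\lambda_-\log\lambda_-}{\lambda_+-\lambda_-}-1.$$

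(2) *A one-sided drift bound.* If $d=1$, $k=0$ and $\{r=0\}=[-\kappa,0]$, then $c^*=\kappa^2/8$. This is a quarter of the largest entropy rate of these drifts relative to the reference model.

(3) *A unique most plausible model.* If $r$ vanishes only at $(0,\lambda_P)$, then $\mathrm{Cap}=0$. An example is the Kullback–Leibler penalty restricted to a compact convex set.

**Remark 4** Dominating all plausible laws by one measure cannot give the right rate. For $d=1$, $k=0$ and $|q|\le\kappa$, such a measure has mass at least $1+\kappa\sqrt{2\delta/\pi}$. Its logarithm is of order $\sqrt\delta$, whereas $\mathrm{Cap}$ is of order $\delta$.

### 3.2 The Lower Bound

**Proposition 5** *Under (G1) and for $0<\varepsilon<1/2$, $\liminf_{L\to\infty}L^{-1}\log\mathrm{Comp}(L,\varepsilon)\ge\mathrm{Cap}$.*

## 4 The Algorithm: General Outline

We replace rewards by costs $R(1-H)$, with $R$ of order $L/\varepsilon$, so that nature maximizes. An error of order one per period is then affordable, and we spend it on entropic smoothing of both players. Time is cut into blocks of $\ell$ periods.

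At the start $x$ of a block we generate approximations $Y^0(x),Y^1(x),\dots$ of the smoothed value, called *levels*. They are grouped into *phases* of $m$ levels. To obtain level $j$ in the phase that follows level $i$, we proceed as follows:

- **Step (1.)** Solve the block very accurately with terminal data $Y^i$.
- **Step (2.)** Correct for $Y^{j-1}-Y^i$ with $L^{o(1)}$ samples.
- **Step (3.)** Account for $Y^j-Y^{j-1}$ by an exponential average over about $e^{\mathrm{Cap}\,\ell}$ paths.
- **Step (4.)** Update $Y^{j-1}(x)$, removing only half of its estimated Bellman residual.

Only Step (3.) calls the current level, so it alone determines the rate. The exponential average slightly overestimates. The half of the residual retained in Step (4.) stores this surplus, which then covers the errors of Step (2.). As a result, each level is a supersolution up to a negligible error. A maximum principle shows that the error bound falls by a multiple of $\log L$ per level.

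## 5 Algorithm: Step-Wise Description

### Preliminaries

Fix $\varepsilon\in(0,1/2)$ and $\eta>0$, and let $L$ be large. With $c_0=1+\log P[\Phi^2]$ and $\beta=50$, set

$$\Lambda=\log L,\quad \ell=\lceil(\log\Lambda)^2\rceil,\quad m=\lceil\sqrt\Lambda\rceil,\quad M=2^{6m},\quad\theta=\sqrt L,$$
$$R=2(c_0+2)L/\varepsilon,\quad J=\lceil6\beta R/\Lambda\rceil,\quad n=\lceil e^{(\mathrm{Cap}+4\eta)\ell}\rceil.$$

We may assume that the horizon is a multiple of $\ell$, by appending fewer than $\ell$ periods in which the state and reward are frozen. From now on a state includes its date.

Let $\mathcal P=\mathcal P_M$ and $\Psi(Q)=R\gamma(Q)+\mathrm{KL}(Q|P)+M\,\mathrm{KL}_{\mathcal P}(Q|P)$. Define

$$b(F)=\max_{Q\in\mathcal Q}\{Q[F]-\Psi(Q)\},\qquad g_F(Q)=b(F)-Q[F]+\Psi(Q),$$

and let $Q_F$ be the maximizer. For a function $B$ of the next state, $b_y(B)$ means $b$ applied to $\xi\mapsto\int B\,dK(y,\xi,\cdot)$. Likewise, $Q[\cdot]$ also averages over the next state and over any random quantity computed there.

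With $\bar H=R(1-H)$, define

$$f_y(c)=-\theta\log\big(e^{-\bar H(y)/\theta}+e^{-c/\theta}\big).$$

The smoothed value is $v=\bar H$ at date $L$ and $v(y)=f_y(b_y(v))$ at earlier dates.

**Lemma 6** *(a) The maximizer $Q_F$ exists, is unique and is equivalent to $P$. For all $Q\in\mathcal Q$, $g_F(Q)\ge\mathrm{KL}(Q|Q_F)+M\,\mathrm{KL}_{\mathcal P}(Q|Q_F)$.*

*(b) We have $0\le R(1-V)-v\le c_0L+\theta\log(L+1)$.*

*(c) There are a law $P^*$ and constants $C_1\ge1$ and $s_*>0$, independent of $L$, such that for all $Q\in\mathcal Q$ and $0<s\le s_*$,*

$$\frac{dQ}{dP^*}\le C_1,\qquad Q\Big[\Big(\frac{dQ}{dP^*}\Big)^s\Big]\le e^{s(\mathrm{Cap}+2\eta+C_1\gamma(Q))}.$$

A *run of level $j$* at a block boundary $x$ produces $Y^0(x),\dots,Y^j(x)$. We set $Y^j=\bar H$ at date $L$ for all $j$, and $Y^0=R$ at earlier boundaries. Write $\Delta^j=Y^j-Y^{j-1}$. Every recursive run and every step uses fresh random numbers.

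Fix a block with starting state $x$, and a phase with base level $i\in\{0,m,2m,\dots\}$. For $i\le j\le i+m$, define deterministic functions on the block by $B^j=\mathbb EY^j$ at its end and, going backward,

$$c^j(y)=b_y(B^j),\qquad p(y)=f_y'(c^i(y)),\qquad B^j(y)=f_y(c^i(y))+p(y)\big(c^j(y)-c^i(y)\big).$$

Thus the probability $p(y)$ of continuing is frozen during the phase. Let $F_y^j$, $Q^j_y$ and $g^j_y$ be the argument, maximizer and gap function in $b_y(B^j)$.

Let $\mathbb Q^j$ be the law of a path from $x$ that, at each state $y$, continues with probability $p(y)$ and then moves according to $Q_y^j$. At the end of the block a fresh run is made. On stopped paths all $\Delta^j$ are zero. Sums along a path extend over the states at which it continues. Telescoping and Lemma 6(a) give, for $j>i$,

$$B^j(x)-B^{j-1}(x)=\mathbb Q^j[\Delta^j]-\Gamma_j,\qquad \Gamma_j:=\mathbb Q^j\Big[\sum_yg_y^{j-1}(Q_y^j)\Big]\ge\mathrm{KL}(\mathbb Q^j|\mathbb Q^{j-1}). \tag{5.1}$$

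Put $\sigma_j=\mathrm{Var}_{\mathbb Q^j}(\Delta^j)+\Gamma_j$ and $\bar\sigma_{j-1}=\sum_{i<l<j}\sigma_l$. The symbol $\iota$ denotes a non-negative quantity of size at most $L^{-40+o(1)}$, uniformly over problems, states and levels.

We now construct level $j\in(i,i+m]$, where $j\le J$.

### 5.1 Step (1.): The Base Level

At a state $y$ of the block, we compute $\widehat F_y$ such that

$$\epsilon_0(y):=\sup_{Q\in\mathcal Q}\big|Q[\widehat F_y-F_y^i]\big|\quad\text{satisfies}\quad\mathbb E\,\epsilon_0(y)\le L^{-200}. \tag{5.2}$$

To this end, draw $L^{C'}$ increments from $P(\cdot|A)$ in each cell $A$ of $\mathcal P_{L^C}$, for large constants $C$ and $C'$, and simulate the next states $y'$. On $A$, let $\widehat F_y$ be the average of $Y^i(y')$ if the block ends there. Otherwise let it be the average of $f_{y'}(b(\widehat F_{y'}))$, computed recursively.

### 5.2 Step (2.): The Recent Levels

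At a state $y$ of the block, do the following.

**(2.a.)** Run Step (1.). Set $\widehat p=f_y'(b(\widehat F_y))$ and $Q^\circ=Q_{\widehat F_y}$.

**(2.b.)** For each $A\in\mathcal P$, draw $M$ increments from $Q^\circ(\cdot|A)$ and simulate the next states $y'$. At the end of the block put $\widehat Z(y')=Y^{j-1}(y')-Y^i(y')$. Otherwise compute $\widehat Z(y')$ recursively. Let $\widehat S$ be the step function of the cell averages of $\widehat Z$.

**(2.c.)** Return $\widehat Q_y=Q_{\widehat F_y+\widehat S}$ and $\widehat Z(y)=\widehat p\,\big(b(\widehat F_y+\widehat S)-b(\widehat F_y)\big)$.

Let $\widehat B$ be the average of $L^{100}$ copies of $f_x(b(\widehat F_x))$ plus the average of $\lceil\Lambda^3\rceil$ copies of $\widehat Z(x)$.

Define $\widehat{\mathbb Q}$ like $\mathbb Q^j$, with $\widehat Q_y$ in place of $Q_y^j$. The random numbers of Step (2.) at each visited state count as part of the path. They are drawn in the same way under all path laws.

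**Lemma 7** *The bound (5.2) holds, and:*

*(a) $\log\mathbb E\,e^{\pm\beta(\widehat B-B^{j-1}(x))/2}\le\beta4^{-m}\bar\sigma_{j-1}+\iota$.*

*(b) $\mathbb E\,g_y^{j-1}(\widehat Q_y)\le1$ at every state $y$ before the end of the block.*

*(c) $\mathrm{KL}(\mathbb Q^j|\widehat{\mathbb Q})\le3\Gamma_j+4^{-m}\bar\sigma_{j-1}+\iota$.*

### 5.3 Step (3.): Forward Simulation at the Capacity Rate

Let $\mu_l$ be the path law that uses $\widehat Q_y$ for the first $l$ moves and $P^*$ afterwards, with the same stopping probabilities. Put

$$\mu=\frac12\widehat{\mathbb Q}+\frac1{2\ell}\sum_{l=0}^{\ell-1}\mu_l,\qquad w=\frac{d\widehat{\mathbb Q}}{d\mu}\le2.$$

The weight $w$ is computable along a path and does not involve $p$. Draw one path from $\widehat{\mathbb Q}$ and $n-1$ paths from $\mu$, using $\widehat p$ in place of the unknown $p$. Make a run of level $j$ at each surviving endpoint, and set

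$$\widehat T=\frac1\beta\log\frac{\sum_{a=1}^nw_ae^{\beta\Delta^j_a}}{\sum_{a=1}^nw_a}.$$

**Lemma 8** *We have $\mathbb E\,e^{\beta\widehat T}\le\widehat{\mathbb Q}[e^{\beta\Delta^j}]+\iota$ and*

$$-\log\mathbb E\,e^{-\beta\widehat T}\ge\beta\,\mathbb Q^j[\Delta^j]-7\,\mathrm{KL}(\mathbb Q^j|\widehat{\mathbb Q})+\beta\Lambda^{-5}\,\mathrm{Var}_{\mathbb Q^j}(\Delta^j)-\iota.$$

### 5.4 Step (4.): The Update

With $\mathrm{clip}$ the projection onto $[-\Lambda,\Lambda]$, set

$$Y^j(x)=Y^{j-1}(x)+\mathrm{clip}\Big(\tfrac12\big(\widehat B-Y^{j-1}(x)\big)+\widehat T\Big). \tag{5.3}$$

Define the residual $a^j=Y^j(x)-B^j(x)$ and the reserve $s_j=\Lambda^{-5}\sum_{i<l\le j}3^{l-j}\sigma_l$.

**Proposition 9** *For large $L$, all $j\le J$, and every state $x$ that starts a block, at date $t$ say,*

*(i) $\mathbb E\,e^{-\beta a^j}\le\exp(-\beta s_j+L^{-20})$;*

*(ii) $\mathbb EY^j(x)-v(x)-(L-t)\le\bar e_j:=\max\{2\theta,\ 2R-j\Lambda/(3\beta)\}$.*

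### 5.5 Summary and First Main Result

The algorithm returns the average of $O(\varepsilon^{-2})$ independent copies of $1-Y^J(x_0)/R$.

**Theorem 10** *Fix $d,k,\delta,\lambda_P$ and a penalty satisfying (G1). For the class of problems (G2) and every $\varepsilon\in(0,1/2)$,*

$$\lim_{L\to\infty}\frac1L\log\mathrm{Comp}(L,\varepsilon)=\mathrm{Cap}.$$

The bias of the estimator is at most $\varepsilon/2$. Shifting it by this amount gives genuine upper and lower bounds in the sense of [21]. Bounded cash flows received after stopping are also covered.

**Corollary 11** *Theorem 10 remains true if stopping at date $t$ yields $\Pi_t(X_t)+\sum_{s>t}h_s(X_s)$, provided that $\Pi,h\ge0$ are reported by the simulator and this total is at most one along every path.*

## 6 Optimal Stopping Times

An *online rule* observes the states as they arrive and may call the simulator before each decision. It is $\varepsilon$-optimal if, under every model, its expected reward plus penalty is at least $V_0-\varepsilon$. Our second main result shows that acting costs the same as valuing.

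**Theorem 12** *In the setting of Theorem 10, let $\varepsilon\in(0,1/4)$. The least number of simulator calls with which an online rule is $\varepsilon$-optimal for all problems (G2) is $\exp((\mathrm{Cap}+o(1))L)$.*

## 7 Conclusion

For bounded rewards, fixed drivers and a fixed spacing of exercise dates, the simulation cost of robust stopping under (G1) grows at the Shannon capacity of the penalty-free models. The size of the second-order term remains open. So does the rate when the rewards grow with the horizon, in which case models with a positive penalty should also matter.

## A Appendix: Proofs

Constants $C,c>0$ may change from line to line and do not depend on $L$ or on the problem in (G2).

**Proof of Lemma 1:** Consider the pairs formed by the density $D$ of $\xi_1$ under a model with finite penalty and any number at least as large as that penalty. Let $\gamma$ be the function whose epigraph is their closed convex hull, and let $\mathcal Q$ be the closure of $\{\gamma<\infty\}$. The formula for $u$ follows. The minimum is attained because (a) makes $\mathcal Q$ weakly compact. The two bounds on $D$ below pass to closed convex hulls.

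(a) The jump factor of the Girsanov density is at most $Ce^{C|N_\delta|}$. Enlarge the filtration by $W_\delta$ and the path of $N$. Then

$$dW_s=d\widetilde W_s+\Big(\frac{W_\delta}\delta-\frac{W^\circ_s}{\delta-s}\Big)ds,$$

where $\widetilde W$ is a Brownian motion and the bridge $W^\circ$ is independent of $(W_\delta,N)$. The stochastic exponential of $\int q\,d\widetilde W$ has a bounded second moment. By Cauchy–Schwarz, the conditional mean of the Brownian factor is therefore at most

$$Ce^{C|W_\delta|}\Big(\mathbb E\exp\Big(C\int_0^\delta\frac{|W_s^\circ|}{\delta-s}ds\Big)\Big)^{1/2}.$$

The integrand is a standard Gaussian norm times an integrable deterministic weight, so the expectation is finite by Jensen's inequality. Hence $D(\xi)\le Ce^{C|\xi|}=:\Phi(\xi)$.

(b) For small $s$, replace the control by $(0,\lambda_P)$ on $(\delta-s,\delta]$. By Pinsker's inequality, this changes the law of $\xi_1$ by $O(\sqrt s)$ in total variation. The new law is a Gaussian convolution in its Brownian coordinate. Its density with respect to Lebesgue times counting measure thus has a gradient of $L^1$-norm $O(s^{-1/2})$.

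Cover $\{|\xi|_\infty\le s^{-1/2}\}$ by disjoint cubes of side $s$, separately for each vector of jump counts. The remainder forms one cell, of probability $O(s)$ under all models. On the cubes, the density is within $O(\sqrt s)$ in $L^1$ of its cube averages, and the reference density varies by a factor $1+O(\sqrt s)$. So $D$ is within $O(\sqrt s)$ of a step function in $L^1(P)$. Consequently $P[|D-\bar D|]\le C\sqrt s$, where $\bar D$ is the conditional mean of $D$ on the cells.

Since $|x\log x-y\log y|\le C|x-y|^{1/2}(1+x+y)$, part (a) and Cauchy–Schwarz give

$$\mathrm{KL}_{\mathcal P}(Q|P)=P[D\log D-\bar D\log\bar D]\le Cs^{1/4}.$$

The number of cells is polynomial in $1/s$. ∎

**Proof of Proposition 2:** Let $Q_\vartheta$ be the one-period law under the constant control $\vartheta$, and let $\vartheta_0$ attain $c^*$. By compactness, for each $\eta>0$ there is $C_\eta$ with $\mathfrak d(\cdot|\vartheta_0)\le c^*+\eta+C_\eta r$. Girsanov's theorem, data processing and passage to the closed convex hull give $\mathrm{KL}(Q|Q_{\vartheta_0})\le\delta(c^*+\eta)+C_\eta\gamma(Q)$. Now (3.1) yields $\mathrm{Cap}\le c^*\delta$.

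Conversely, take a finite prior $\pi$ on $\{r=0\}$ with mean $\bar\vartheta=(\bar q,\bar\lambda)$, and put $\bar Q=\sum_a\pi_aQ_{\vartheta_a}$. Its mutual information is

$$\delta\sum_a\pi_a\mathfrak d(\vartheta_a|\bar\vartheta)-\mathrm{KL}(\bar Q|Q_{\bar\vartheta}).$$

The mean minimizes $\sum_a\pi_a\mathfrak d(\vartheta_a|\cdot)$, and $\mathfrak d$ is convex in its second argument. By the minimax theorem, the supremum of the sum over $\pi$ is $c^*$. With $\langle\vartheta,\vartheta'\rangle=q\cdot q'+\sum_l\lambda^l\lambda'^l/\bar\lambda^l$, we have

$$\mathrm{KL}(\bar Q|Q_{\bar\vartheta})\le\chi^2(\bar Q|Q_{\bar\vartheta})=\sum_{a,a'}\pi_a\pi_{a'}e^{\delta\langle\vartheta_a-\bar\vartheta,\vartheta_{a'}-\bar\vartheta\rangle}-1=O(\delta^2),$$

uniformly in $\pi$, because the linear term vanishes. ∎

**Proof of Proposition 5:** At least one call is needed, so assume $\mathrm{Cap}>0$. Choose a finite prior $\pi$ on $\mathcal Q_0$ with mutual information $I$ close to $\mathrm{Cap}$. Let $D_a$ be the densities and $\bar D=\sum_a\pi_aD_a$.

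Let the state be the history of increments, and let $H_t=0$ for $t<L$. The reference problem has $H_L\equiv1$ and value one. For a word $(a_1,\dots,a_L)$ with independent letters of law $\pi$, take instead $H_L=1-1_A$, where

$$A=\Big\{\prod_{t=1}^L\frac{D_{a_t}(\xi_t)}{\bar D(\xi_t)}\ge e^{(I-\eta)L}\Big\},\qquad \frac00:=0.$$

Nature can play $Q_{a_1},\dots,Q_{a_L}$ without penalty. By the law of large numbers, the value of this random problem tends to zero in probability.

For any fixed path, the product has mean at most one over the word. The path thus lies in $A$ with probability at most $e^{-(I-\eta)L}$. An algorithm making $\mathsf n$ calls therefore behaves as on the reference problem, except with probability $\mathsf ne^{-(I-\eta)L}$. If it is accurate on all these problems, that probability is at least $1/3-o(1)$. Let $I\to\mathrm{Cap}$ and $\eta\to0$. ∎

**Proof of Lemma 6:** (a) By Lemma 1(b), $\mathrm{KL}(\cdot|P)$ is a uniform limit on $\mathcal Q$ of entropies on finite partitions. So it is weakly continuous, as is $\mathrm{KL}_{\mathcal P}(\cdot|P)$, and a maximizer exists. For $Q_s=(1-s)Q_F+sQ$,

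$$(1-s)\mathrm{KL}(Q_F|P)+s\,\mathrm{KL}(Q|P)=\mathrm{KL}(Q_s|P)+(1-s)\mathrm{KL}(Q_F|Q_s)+s\,\mathrm{KL}(Q|Q_s).$$

The same identity holds for the cell probabilities, and hence, by subtraction, for $\mathrm{KL}_{\mathcal P}$. Convexity of $\gamma$ and optimality of $Q_F$ give $g_F(Q)\ge\mathrm{KL}(Q|Q_s)+M\,\mathrm{KL}_{\mathcal P}(Q|Q_s)$. Let $s\to0$ and use lower semi-continuity. The first term alone, with $Q=P$, shows that $P\ll Q_F$. So the conditional laws converge too, and the inequality follows. It implies uniqueness.

(b) The two entropy terms in $\Psi$ sum to a number in $[0,c_0]$. Also $f_y(c)\le\min(\bar H,c)$, and $f_y(c-e)\ge\min(\bar H,c)-\theta\log(1+e^{e/\theta})$. Backward induction gives the bound $c_0(L-t)+\theta\log(L-t+1)$ at date $t$.

(c) By (3.1), choose $P'\ll P$ with $\sup_{\mathcal Q_0}\mathrm{KL}(\cdot|P')\le\mathrm{Cap}+\eta/4$. Let $P^*$ be a mixture of $P'$ with a small multiple of the law whose density is proportional to $\Phi$. Then $dQ/dP^*$ is uniformly bounded on $\mathcal Q$, and $\mathrm{KL}(\cdot|P^*)\le\mathrm{Cap}+\eta/2$ on $\mathcal Q_0$.

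Since $\log(dP^*/dP)\in L^2(P)$, the map $\mathrm{KL}(\cdot|P^*)$ is weakly continuous. On the compact set where it is at least $\mathrm{Cap}+\eta$, the function $\gamma$ is bounded away from zero. Hence $\mathrm{KL}(Q|P^*)\le\mathrm{Cap}+\eta+C_1\gamma(Q)$ for large $C_1$. Finally, $Q[\log^2(dQ/dP^*)]$ is uniformly bounded, and $e^x\le1+x+x^2$ for $x\le1$. This gives the claim for small $s$. ∎

**Conventions.** Below, $A\lesssim B$ means $A\le\Lambda^CB$, and $G=m\Lambda$. We use that $\Lambda^{C\ell}=2^{o(m)}$, that $n=L^{o(1)}$, and that $e^{c\ell}$ exceeds every power of $\Lambda$. By clipping, $|Y^j|\le R+J\Lambda\le302R$. Hence $|B^j|,|c^j|\le CR$.

Let $\mathsf h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, which is at most the relative entropy in either order. Expanding the square gives, for $|f|\le K$,

$$Q'[f^2]\le2Q[f^2]+2K^2\mathsf h^2,\qquad|Q'[f]-Q[f]|\le2\mathsf h\sqrt{Q[f^2]}+K\mathsf h^2. \tag{A.1}$$

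**Proof of Lemma 7:** *The base level.* By Pinsker's inequality, replacing $F^i_y$ by its $P$-means on the cells of $\mathcal P_{L^C}$ changes each $Q[F_y^i]$ by $O(RL^{-C/2})$. The expected largest sampling error over the cells is $O(RL^{\alpha C-C'/2})$. As $b$ and $f$ are 1-Lipschitz, these errors add over at most $\ell$ periods. This gives (5.2).

*One period.* Put $Z=B^{j-1}-B^i$ inside the block and $Z=Y^{j-1}-Y^i$ at its end. Both $Z$ and $\widehat Z$ are bounded by $G$. Let

$$\mathrm{err}(y)=\big|\mathbb E[\widehat Z(y)-Z(y)]\big|+\mathbb E\big[(\widehat Z(y)-Z(y))^2\big],$$

which vanishes at the end of the block.

Fix $y$, and assume inductively that $\mathrm{err}\le1/16$ at the next date. Write $Q=Q_y^{j-1}$, $g=g_y^{j-1}$ and $z=c^{j-1}(y)-c^i(y)$, and put $\omega=\omega(y)=\mathrm{Var}_Q(Z)+g_y^i(Q)$. Every $\widetilde Q$ with finite penalty satisfies

$$g_y^i(\widetilde Q)=g(\widetilde Q)+\widetilde Q[Z]-z. \tag{A.2}$$

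In particular $g^i_y(Q)\le2G$ and $\omega\lesssim1$. Let $Z_c=Z-Q[Z]$. Since $\mathsf h^2(\widetilde Q,Q)\le g(\widetilde Q)$, (A.1) and (A.2) give

$$g_y^i(\widetilde Q)+\widetilde Q[Z_c^2]\lesssim g(\widetilde Q)+\omega.$$

Define $\widetilde Q^\sharp=\sum_A\widetilde Q(A)Q^\circ(\cdot|A)$. By Lemma 6(a),

$$\mathsf h^2(\widetilde Q,\widetilde Q^\sharp)\le\mathrm{KL}_{\mathcal P}(\widetilde Q|Q^\circ)\le\big(g_y^i(\widetilde Q)+2\epsilon_0\big)/M. \tag{A.3}$$

Hence $|\widetilde Q^\sharp[Z]-\widetilde Q[Z]|\lesssim M^{-1/2}(g(\widetilde Q)+\omega+\epsilon_0)$ by (A.1).

Let $\nu=\widehat S-Q^\circ[Z|A]$ on each cell $A$. Then

$$\widetilde Q[\widehat F_y+\widehat S-F_y^{j-1}]=\widetilde Q[\widehat F_y-F_y^i]+\widetilde Q[\nu]+\widetilde Q^\sharp[Z]-\widetilde Q[Z].$$

If $\|\nu\|_\infty\le1/8$, then (A.1) gives $|\widetilde Q[\nu]-Q[\nu]|\le g(\widetilde Q)/4+8Q[\nu^2]$. In any case this difference is at most $4G$. Thus, for all $\widetilde Q$ at once,

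$$\big|\widetilde Q[\widehat F_y+\widehat S-F_y^{j-1}]-Q[\nu]\big|\le\tfrac12g(\widetilde Q)+\rho,$$

where

$$\rho=M^{-2/5}\omega+8Q[\nu^2]+2\epsilon_0+4G\,1_{\{\|\nu\|_\infty>1/8\}}.$$

Maximizing over $\widetilde Q$ gives

$$|b(\widehat F_y+\widehat S)-c^{j-1}(y)-Q[\nu]|\le\rho. \tag{A.4}$$

It follows that $g/2-2\rho\le g_{\widehat F_y+\widehat S}\le2g+2\rho$. By Lemma 6(a),

$$g(\widehat Q_y)\le4\rho,\qquad\mathrm{KL}(\widetilde Q|\widehat Q_y)\le2g(\widetilde Q)+2\rho. \tag{A.5}$$

By Hoeffding's inequality and the induction hypothesis, $\|\nu\|_\infty>1/8$ has probability at most $2M^\alpha e^{-cM/G^2}\le\iota$. Conditionally on $\widehat F_y$,

$$|\mathbb E\,Q[\nu]|\le Q^\sharp[\mathrm{err}],\qquad\mathbb E\,Q[\nu^2]\le2Q^\sharp[Z_c^2]/M+2Q^\sharp[\mathrm{err}].$$

We pass from $Q^\sharp$ to $Q$ by (A.1) and (A.3). We then use (A.4), the bound $|\widehat p-p(y)|\le\min(1,\epsilon_0)$, and the fact that $z$, $\nu$ and $b(\widehat F_y+\widehat S)-b(\widehat F_y)$ are $O(G)$. The result is

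$$\mathbb E\rho\lesssim Q[\mathrm{err}]+M^{-2/5}\omega+\iota,\qquad \mathrm{err}(y)\lesssim p(y)\big(Q[\mathrm{err}]+M^{-2/5}\omega\big)+\iota.$$

*The whole block.* Let $\Omega(y)$ be the expected sum of $\omega$ along the remaining path from $y$ under $\mathbb Q^{j-1}$. Iterating gives $\mathrm{err}(y)\le\Lambda^{C\ell}M^{-2/5}\Omega(y)+\iota$. As $\Omega\lesssim1$, this closes the induction and shows that $\mathbb E\rho\le4^{-m}$ everywhere. Part (b) now follows from (A.5). Moreover,

$$\mathrm{err}(x)+\mathbb Q^{j-1}\Big[\sum_y\mathbb E\rho(y)\Big]\le\Lambda^{C\ell}M^{-2/5}\Omega(x)+\iota. \tag{A.6}$$

We claim that $\Omega(x)\lesssim\bar\sigma_{j-1}$. Let $Z_*=\sum_{i<l<j}\Delta^l$ and $\Sigma=\sum_yg_y^i(Q_y^{j-1})\le2G\ell$. By (5.1) and the triangle inequality, the squared Hellinger distances among $\mathbb Q^i,\dots,\mathbb Q^{j-1}$ are at most $m\bar\sigma_{j-1}$. So (A.1) gives

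$$\mathrm{Var}_{\mathbb Q^{j-1}}(Z_*)+\big|\mathbb Q^{j-1}[Z_*]-\mathbb Q^i[Z_*]\big|\lesssim\bar\sigma_{j-1}.$$

By (A.2), $Z$ minus the running sum of the terms of $\Sigma$ is a $\mathbb Q^{j-1}$-martingale, if $Z$ is set to zero upon stopping. Its terminal value is $Z_*-\Sigma$. Playing the base strategy shows that $Z(x)\ge\mathbb Q^i[Z_*]$. Hence $\mathbb Q^{j-1}[\Sigma]=\mathbb Q^{j-1}[Z_*]-Z(x)\lesssim\bar\sigma_{j-1}$. Orthogonality of martingale increments now gives

$$\Omega(x)\le\mathrm{Var}_{\mathbb Q^{j-1}}(Z_*-\Sigma)+\mathbb Q^{j-1}[\Sigma]\lesssim\bar\sigma_{j-1}.$$

The right side of (A.6) is therefore at most $4^{-m-1}\bar\sigma_{j-1}+\iota$.

For (a), apply $e^x\le1+x+x^2$ to each summand in the two averages defining $\widehat B$. The first average contributes $\iota$, and the second at most $\beta\,\mathrm{err}(x)$.

For (c), the chain rule and (A.5) give $\mathrm{KL}(\mathbb Q^j|\widehat{\mathbb Q})\le2\Gamma_j+2\mathbb Q^j[\sum\mathbb E\rho]$. By (A.1) and (5.1), the last expectation is at most $2\mathbb Q^{j-1}[\sum\mathbb E\rho]+2\ell4^{-m}\Gamma_j$. Apply (A.6). ∎

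**Proof of Lemma 8:** Using $\widehat p$ for $p$ changes a stopping decision with probability at most $n\ell L^{-200}$. Since $L^{-50}\le e^{\pm\beta\widehat T}\le L^{50}$, we may use $p$, at the price of $\iota$.

Let $\bar w=n^{-1}\sum_aw_a$. The expectation of a symmetric function of the $n$ paths equals its expectation under $\mu^{\otimes n}$ after multiplication by $\bar w$. Hence $\mathbb E\,e^{\beta\widehat T}=\widehat{\mathbb Q}[e^{\beta\Delta^j}]$, which is the first assertion.

For the second, write $\mathbb Q=\mathbb Q^j$, $\mathcal K=\mathrm{KL}(\mathbb Q|\widehat{\mathbb Q})$, $z=\beta(\Delta^j-\widehat{\mathbb Q}[\Delta^j])$ and $\mathcal V=\widehat{\mathbb Q}[z^2]$. Then $|z|\le z_0:=2\beta\Lambda$.

*Large likelihood ratios are rare.* We have $B^j(y)\le p(y)c^j(y)+(1-p(y))R$, and all values are $O(R)$. So from any state the expected remaining sum of $\gamma(Q^j_y)$ in the block is at most a constant $C_2$. The energy inequality [14, Chapter VI] states that such a bound, for a sum of non-negative adapted terms, bounds its $l$-th moment by $l!\,C_2^l$. The sum thus has an exponential moment at most $2$ at the exponent $1/(2C_2)$.

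Combine this with Lemma 6(c), by Cauchy–Schwarz. For a small fixed $s$ and from any state, the product of the remaining ratios $dQ_y^j/dP^*$ has a moment of order $s/2$ at most $\sqrt2\,e^{s(\mathrm{Cap}+2\eta)\ell/2}$. It therefore exceeds $e^{(\mathrm{Cap}+3\eta)\ell}$ with probability at most $2e^{-s\eta\ell/2}$.

Let $\tau$ be the first move after which the density process of $\mathbb Q$ with respect to $\widehat{\mathbb Q}$ exceeds $4$. Then $\widehat{\mathbb Q}(\tau\le\ell)\le\mathbb Q(\tau\le\ell)/4$. Hence $\mathbb Q(\tau\le\ell)\le4\mathsf h^2(\mathbb Q,\widehat{\mathbb Q})\le4\mathcal K$.

Put $w'=d\mathbb Q/d\mu$. If $\tau=\infty$, then $w'\le8$. Otherwise, comparison with $\mu_{\tau-1}$ bounds $w'$ by $8\ell C_1$ times the product of the ratios after move $\tau$. With $n_0=8\ell C_1e^{(\mathrm{Cap}+3\eta)\ell}$, we obtain

$$z_0\,\mathbb Q(w'>n_0)\le8z_0e^{-s\eta\ell/2}\min(1,\mathcal K)\le\tfrac12\min(1,\mathcal K). \tag{A.7}$$

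*A bounded minorant.* Put $\zeta=\exp(\mathbb Q[z]-\mathcal K)$. By Fenchel's inequality, $w(e^z-1-z)\ge\chi$, where

$$\chi=(\zeta w'-w)z-\Big(\zeta w'\log\frac{\zeta w'}w-\zeta w'+w\Big).$$

Here $\mu[\chi]=\zeta-1$ and $\chi\le z_0|\zeta w'-w|$. Also $e^z-1-z\ge z^2/(2+|z|)$. Define

$$\varphi=\max\Big\{\chi\,1_{\{\zeta>1,\ w'\le n_0\}},\ \frac{wz^2}{2+|z|}\Big\}\le w(e^z-1-z),\qquad \bar\varphi=\mu[\varphi].$$

If $\zeta>1$, then (A.7) gives $1+\bar\varphi\ge\zeta(1-\frac12\min(1,\mathcal K))$. This is trivial if $\zeta\le1$. With $n_1=2z_0n_0$ and $\kappa_0=(2+z_0)^{-2}$, it follows that

$$\varphi\le n_1(1+\bar\varphi),\qquad\log(1+\bar\varphi)\ge\max\{\mathbb Q[z]-2\mathcal K,\ \kappa_0\mathcal V\}. \tag{A.8}$$

*The negative moment.* Under $\mu^{\otimes n}$, let $\bar s$ be the sample mean of $w+wz+\varphi$. It has expectation $1+\bar\varphi$ and is at most the sample mean $\overline{we^z}$. By Bernstein's inequality, the event $\{\bar s<(1+\bar\varphi)/2\}$ has probability at most $e^{-cn/n_1}$. This is smaller than every power of $1/L$.

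On that event we use $\bar w^2/\overline{we^z}\le2e^{z_0}$. Off it we use

$$\frac{\bar w^2}{\overline{we^z}}\le\frac{\bar w^2}{\bar s}=\frac{2\bar w}{1+\bar\varphi}-\frac{\bar s}{(1+\bar\varphi)^2}+\frac{((1+\bar\varphi)\bar w-\bar s)^2}{(1+\bar\varphi)^2\,\bar s}.$$

The first two terms on the right have total expectation $1/(1+\bar\varphi)$, and their sum is at least $-1/2$ on the exceptional event. The last numerator has expectation at most $3(2\bar\varphi^2+2\mathcal V+n_1(1+\bar\varphi)\bar\varphi)/n$. With $\kappa_1=18n_1/n$, we get

$$e^{\beta\widehat{\mathbb Q}[\Delta^j]}\,\mathbb E\,e^{-\beta\widehat T}=\mu^{\otimes n}\Big[\frac{\bar w^2}{\overline{we^z}}\Big]\le\frac1{1+\bar\varphi}\Big(1+\kappa_1\frac{\bar\varphi}{1+\bar\varphi}+\kappa_1\mathcal V+\iota\Big).$$

Minus the logarithm of the right side is at least $(1-\kappa_1)\log(1+\bar\varphi)-\kappa_1\mathcal V-\iota$.

Give the two lower bounds in (A.8) the weights $1-\kappa_1-\kappa_0$ and $\kappa_0$. Note that $\kappa_1=o(\kappa_0^2)$, and that $\mathbb Q[z]\le\kappa_0\mathcal V/2+3\mathcal K/\kappa_0$ by (A.1). This yields

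$$-\log\mathbb E\,e^{-\beta\widehat T}\ge\beta\mathbb Q[\Delta^j]-6\mathcal K+\kappa_0^2\mathcal V/3-\iota.$$

Finally, (A.1) gives $\beta^2\mathrm{Var}_{\mathbb Q}(\Delta^j)\le2\mathcal V+2z_0^2\mathcal K$, which proves the second assertion. ∎

**Proof of Proposition 9:** For $j=0$ we have $a^0\ge0$, and (ii) follows from Lemma 6(b). At a change of phase the reserve is reset to zero. The residual can only increase at that point, because the old tangents lie above the concave functions $f_y$. So (i) is preserved.

Assume (i) and (ii) at level $j-1$, at all states. By the definition of the reserve,

$$4^{-m}\bar\sigma_{j-1}\le s_{j-1}/100. \tag{A.9}$$

*The residual acts as a discount.* Put $\bar a=\mathbb Ea^{j-1}$ and $\zeta=e^{-\beta a^{j-1}/2}$. We claim that, for some $1\le K\lesssim1$,

$$\mathbb E\zeta\le e^{-2\bar a^+/K}+2L^{-20}. \tag{A.10}$$

Outside an event of probability $JL^{-200}$, at every level $\widehat B+2\widehat T$ is within $G+2\Lambda+1$ of the deterministic base value of its phase. The map $(y,c)\mapsto y+\mathrm{clip}((c-y)/2)$ is monotone and commutes with translations. Hence $|a^{j-1}-\bar a|\le K_0\lesssim1$ outside that event.

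If $\bar a\ge2K_0$, then $a^{j-1}\ge\bar a/2$ outside the event. The event itself contributes $\iota$ to $\mathbb E\zeta$, by Cauchy–Schwarz and (i). This gives (A.10).

If $\bar a<2K_0$, then $-\log\zeta\le(1-\zeta)+8\beta K_0(1-\zeta)^2$ outside the event, and on it this inequality fails by at most $CR$. By (i), $\mathbb E(1-\zeta)^2\le2(1-\mathbb E\zeta)+2L^{-20}$. Thus

$$\beta\bar a/2\le(1+16\beta K_0)(1-\mathbb E\zeta+2L^{-20}).$$

This gives (A.10) when $\bar a\ge0$. For $\bar a<0$, (A.10) is immediate from (i).

Let $\bar u(x)=\mathbb E\,e^{\beta\Delta^j(x)}$, with $\bar u=1$ on stopped paths. The variables $Y^{j-1}(x)$, $\widehat B$ and $\widehat T$ are independent. By (i), Lemma 7(a) and (A.9),

$$\sqrt{\mathbb E\zeta}\;\mathbb E\,e^{\beta(\widehat B-B^{j-1}(x))/2}\le1+L^{-20}.$$

Bound the other factor $\sqrt{\mathbb E\zeta}$ by (A.10), and use Lemma 8 in (5.3). Clipping from below adds at most $L^{-50}$. Provided $\bar u\le3$ at the end of the block, we obtain

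$$\bar u(x)\le e^{-\bar a^+/K}\,\widehat{\mathbb Q}[\bar u]+L^{-9}. \tag{A.11}$$

*A barrier.* At block boundaries define

$$\psi(x)=\exp\big(\theta^{-1}[\mathbb EY^{j-1}(x)-v(x)-(L-t)-\bar e_{j-1}]\big)\le1,$$

and put $\psi=1/2$ on stopped paths. On the states of the block, define $\widetilde\psi$ by the same formula with $B^{j-1}$ in place of $\mathbb EY^{j-1}$.

Consider a state $y$ at date $s$, and assume inductively that $\widetilde\psi\le1$ at the next date. Lemma 7(b) gives $c^{j-1}(y)-b_y(v)\le1+\mathbb E\,\widehat Q_y[B^{j-1}-v]$. By Jensen's inequality,

$$\chi:=\exp\big(\theta^{-1}[c^{j-1}(y)-b_y(v)-(L-s)-\bar e_{j-1}]\big)\le\mathbb E\,\widehat Q_y[\widetilde\psi]\le1.$$

With $p=p(y)$ and $c^i=c^i(y)$, the definition of $f_y$ gives

$$e^{(f_y(c^i)-v(y))/\theta}=1-p+p\,e^{(c^i-b_y(v))/\theta}.$$

Since $|c^{j-1}(y)-c^i|\le G$ and $\bar e_{j-1}\ge2\theta$, it follows that

$$\widetilde\psi(y)\le(1-p)e^{G/\theta-2}+p\chi e^{(1-p)G/\theta}\le p\chi+\tfrac12(1-p).$$

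Iterating over the block gives $\psi(x)e^{-\bar a/\theta}\le\widehat{\mathbb Q}[\psi]$. Therefore

$$\widehat{\mathbb Q}[1-\psi]\le1-\psi(x)+\bar a^+/\theta. \tag{A.12}$$

*Proof of (ii).* We show by backward induction over blocks that

$$\bar u(x)\le2\big(1-\psi(x)+K/\theta\big)+(L-t)L^{-9}\le3. \tag{A.13}$$

At date $L$ and on stopped paths, $\bar u=1$ and $\psi\le1/2$. The induction step follows from (A.11), (A.12) and the inequality $e^{-a/K}(K+a)\le K$ for $a\ge0$.

Put $D=-\theta\log\psi(x)\ge0$. By Jensen's inequality and (A.13), $\mathbb E\Delta^j(x)\le\beta^{-1}\log(3(D+K)/\theta)$. The left side of (ii) is therefore at most

$$\bar e_{j-1}-D+\frac1\beta\log\frac{3(D+K)}\theta\le\bar e_{j-1}-\frac1\beta\log\frac\theta{3K}\le\bar e_{j-1}-\frac\Lambda{3\beta}\le\bar e_j.$$

*Proof of (i).* By (5.1), the residual without clipping would be

$$\widetilde a=\tfrac12a^{j-1}+\tfrac12\big(\widehat B-B^{j-1}(x)\big)+\widehat T-\mathbb Q^j[\Delta^j]+\Gamma_j.$$

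Independence, the induction hypothesis and Lemmas 7 and 8 give

$$\log\mathbb E\,e^{-\beta\widetilde a}\le-\tfrac\beta2s_{j-1}+\tfrac12L^{-20}+(\beta+7)4^{-m}\bar\sigma_{j-1}-(\beta-21)\Gamma_j-\beta\Lambda^{-5}\mathrm{Var}_{\mathbb Q^j}(\Delta^j)+\iota.$$

By (A.9) and $s_j=s_{j-1}/3+\Lambda^{-5}\sigma_j$, the right side is at most $-\beta s_j+\frac12L^{-20}+\iota$.

By (5.1) and (A.13), $B^j(x)-B^{j-1}(x)\le1$. Hence $a^j\ge\min(\widetilde a,\ a^{j-1}+\Lambda-1)$, and clipping adds at most $CL^{-50}$ to the exponential moment. Since $\sigma_l\le\Lambda^2+2\Lambda$, we have $s_j\le1$. So this term is absorbed, and (i) follows. ∎

**Proof of Theorem 10:** The lower bound is Proposition 5.

*Accuracy.* By Proposition 9(i) and Jensen's inequality, $\mathbb EY^J(x)\ge B^J(x)-L^{-20}$. The tangents lie above $f_y$, so backward induction gives $\mathbb EY^J(x_0)\ge v(x_0)-1$. By Proposition 9(ii), $\mathbb EY^J(x_0)\le v(x_0)+L+2\theta$. With Lemma 6(b),

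$$\big|1-\mathbb EY^J(x_0)/R-V_0\big|\le(c_0+2)L/R=\varepsilon/2.$$

As $|Y^J|\le302R$, averaging $O(\varepsilon^{-2})$ copies gives the required accuracy and confidence.

*Cost.* We charge $(4\ell n)^{l-1}\ge1$ for each call made in the $l$-th block from the end. Let $\mathcal C(l,j)$ be $(4\ell n)^l$ plus the total charge for a run of level $j$ with $l$ blocks to go. Steps (1.)–(3.) give

$$\mathcal C(l,j)\le\mathcal C(l,j-1)+\ell n\,\mathcal C(l-1,j)+K_1\,\mathcal C(l-1,j-1)+K_2\,\mathcal C(l-1,i),$$

with $K_1=e^{C\ell m}\ge4$ and $K_2=L^{C\ell}$. Also $\mathcal C(0,j)=1$ and $\mathcal C(l,0)=(4\ell n)^l$. By induction,

$$\mathcal C(l,j)\le(4\ell n)^lK_1^jK_2^{\lceil j/m\rceil},$$

since each of the four terms is at most a quarter of this bound. Consequently,

$$\log\mathcal C(L/\ell,J)\le(\mathrm{Cap}+4\eta)L+O\Big(\frac{L\log\ell}\ell+\frac{L\ell}{\varepsilon\sqrt\Lambda}\Big).$$

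The last term is $o(L)$, and $\eta$ was arbitrary. ∎

**Proof of Corollary 11:** Only the upper bound needs proof. By time-consistency, the problem is (2.1) with $H_t$ equal to $\Pi_t$ plus the robust value of the remaining cash flows. That value solves a problem of type (G2) with $L-t$ periods: add the running sum to the state and pay it only at the end.

By Theorem 10 and a median of repetitions, $C\Lambda e^{(\mathrm{Cap}+\eta)(L-t)}$ calls give an estimate of $H_t$ in $[0,1]$ whose error exceeds $\varepsilon$ with probability at most $\varepsilon/L$. Append this estimate to the state and use it as the reward. Backward induction in (2.1) shows that the modified values $\widehat V_t$ satisfy

$$\mathbb E\big(|\widehat V_t-V_t|-\varepsilon\big)^+\le(L-t+1)\varepsilon/L.$$

Up to a factor $L^{o(1)}$, the cost of these estimates is covered by the charges in the preceding proof. Apply that proof to the modified problem and rescale $\varepsilon$. ∎

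**Proof of Theorem 12:** At each date, use Theorem 10 and a median of repetitions to compute $\widehat V_t$ within $\varepsilon/3$ of $V_t(X_t)$, with conditional failure probability at most $\varepsilon/(3L+3)$. Let $\tau$ be the first date with $H_t\ge\widehat V_t-\varepsilon/3$, or $L$ if there is none. Let $\tau^*$ be the first date with $H_t=V_t$.

Under any model, (2.1) makes $V_t$ plus the accumulated penalty a submartingale up to $\tau^*$. If no estimate fails, then $\tau\le\tau^*$ and $H_\tau\ge V_\tau-2\varepsilon/3$. Optional sampling at $\tau\wedge\tau^*$ shows that $\tau$ is $\varepsilon$-optimal.

For the lower bound, set $H_0=1/2$ in the problems from the proof of Proposition 5. On the reference problem, an $\varepsilon$-optimal rule stops at date $0$ with probability at most $2\varepsilon$. On the random problem it does so with probability at least $1-2\varepsilon-o(1)$. Hence its number $\mathsf n$ of calls satisfies $\mathsf ne^{-(I-\eta)L}\ge1-4\varepsilon-o(1)$. ∎
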